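\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,times}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{\bf The Detection Boundary of Kendall's Tau for Discretely Observed Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how strong the rank association between a scalar and a random curve must be before it can be detected from $m$ noisy measurements on each of $n$ curves. Association is measured by the $L^2$ norm of the pointwise Kendall's tau of the latent curve, whose distribution is left nonparametric. We determine the minimax detection boundary, up to constant factors, for all $n$ and $m$. Unlike the boundary for a mean function, it can pass through arbitrarily many phases, and it contains a resolution limit whose logarithmic factor we find exactly. The additional phases disappear when the errors are standard normal. Under monotone association the resolution limit disappears as well. We also obtain the minimax rate for estimating the tau curve, and an estimator that is asymptotically equivalent to Kendall's tau of the fully observed curves once $m$ exceeds the order needed for root-$n$ estimation.
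\end{abstract}

\section{INTRODUCTION}

Whether a scalar $Y$ is associated with a random function $X$ is usually decided within a regression model. \cite{JM} proposed a rank test that needs no such model. It is based on the $L^2$ norm of the sample version of
\begin{equation}\label{tau}
\tau(t)=E\big[\sgn(Y_1-Y_2)\,\sgn\{X_1(t)-X_2(t)\}\big],\qquad t\in[0,1],
\end{equation}
where $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent copies of $(X,Y)$. In practice a curve is measured with error at finitely many points, so the signs in \eqref{tau} are not observed. For dense designs, Jadhav and Ma treat smoothed curves as if they were exact. For sparse designs they substitute the Gaussian predictor of \cite{YMW}, and they point out that the test then concerns the predictor rather than $X$. This leaves open how small a latent $\tau$ can be detected, and how many measurements per curve are needed to do as well as with complete curves.

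Such questions are well understood for linear targets. If the curves have smoothness $\alpha$, the mean function can be estimated at the rate $n^{-1/2}+(nm)^{-\alpha/(2\alpha+1)}$, so there is a single transition from sparse to dense data \citep{CY}. \cite{ZW} treat means and covariances, and \cite{PS} and \cite{MD} study tests for the mean. Less is known for nonlinear targets. \cite{Sh} studies identification and estimation of the covariance of a fixed power of a latent probability curve, with a fixed number of binary trials per subject. When the latent object is a single number, \cite{TKV}, \cite{VKVK}, \cite{LK} and \cite{Liu} give minimax rates for estimating its distribution, and \cite{KWB} consider testing. These results do not cover \eqref{tau}, which involves a discontinuous function of the values of two latent curves at a time where neither is measured.

In this article we answer both questions. Let $\beta$ be the smoothness of the conditional density of $X(t)$ given $Y$. For $m\ge\log n$ we show that the smallest detectable value of $\|\tau\|$ is of order
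\[
n^{-1/2}+\max_{1\le k<\beta+1/2}(nm^k)^{-\frac{2k\alpha}{2k(2\alpha+1)-1}}
+\big\{m^{\alpha}(\log n)^{\alpha+1}\big\}^{-\frac{2\beta+1}{2\alpha+1}},
\]
and for $m<\log n$ it is of order $m^{-2\beta-1}$. The term $k=1$ is the classical rate of nonparametric testing \citep{IS} for $nm$ observations. The term of order $k$ comes from association that is carried by the $k$th moment of the local fluctuations of $X$, and each of these terms is dominant for some $m$ once $\beta$ is large. The last term comes from features of the distribution that are too fine to be resolved. We also show which terms remain for normal errors and for monotone association, and we solve the corresponding estimation problem.

Our statistic does not rank reconstructed curves. It expands the sign function in a Fourier series and replaces each $e^{\ii\omega X_i(t)}$ by a nearly unbiased estimate. Several ingredients are known. The product formula for estimating an exponential is the Poisson estimator of Monte Carlo simulation \citep{Wa,BPRF}. Truncating a multiscale expansion by total level goes back to \cite{Sm}. It was applied to latent moments by \cite{Sh}, who also uses bumps whose heights are tilted by a Legendre polynomial. Our lower bounds combine such bumps with random signs \citep{IS} and with moment matching by duality \citep{LNS}. The main work is to control all orders of the expansion at once, up to the highest resolvable frequency, together with their correlation across $t$.

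Section 2 gives the model, the statistic and the theorems. Section 3 describes the resulting phases, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{METHODOLOGY}

\subsection{Discretely Observed Functional Data}

There are $n\ge3$ independent and identically distributed subjects, with latent variables $Z_i=(X_i,Y_i)$ distributed as $Z=(X,Y)$. For subject $i$ we observe $Y_i$ and $m\ge1$ pairs $(T_{il},G_{il})$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Fix $\alpha\ge1$, $\beta>1/2$ and $L\ge L_0$, where $L_0$ is a sufficiently large constant depending on $\alpha$ and $\beta$.

\begin{assumption}\label{a1}
Almost surely, $\sup_t|X(t)|\le1$ and the H\"older norm of order $\alpha$ of $X$ is at most $L$.
\end{assumption}

\begin{assumption}\label{a2}
$Y$ has a continuous distribution, and for every $t$,
\[
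\sum_{\omega=1}^\infty\omega^{2\beta}\,\big|E(e^{\ii\omega X(t)}\mid Y)\big|^2\le L^2\quad\text{almost surely.}
\]
\end{assumption}

\begin{assumption}\label{a3}
Given $Z_i$, the pairs $(T_{il},G_{il})$ are independent and identically distributed, $T_{il}$ is uniform on $[0,1]$, and $G_{il}=X_i(T_{il})+\varepsilon_{il}$ with $E(\varepsilon_{il}\mid Z_i,T_{il})=0$ and $E(\varepsilon_{il}^2\mid Z_i,T_{il})\le1$.
\end{assumption}

Assumption \ref{a2} says that the conditional density of $X(t)$ has Sobolev smoothness $\beta$. Since $\beta>1/2$, this density is bounded. Under Assumption \ref{a3} the error distribution is unknown and may depend on the subject and on time.

Let $\cP$ be the class of laws satisfying the three assumptions. Let $\cP_B$ be the subclass with binary measurements $G_{il}\in\{-1,1\}$. Let $\cP_N$ be the subclass in which the errors are standard normal and independent of the $Z_i$ and $T_{il}$. We test
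\begin{equation}\label{hyp}
H_0:\ X(t)\text{ and }Y\text{ are independent for every }t
\qquad\text{vs.}\qquad H_1:\ \|\tau\|\ge\rho .
\end{equation}
Fix $\gamma\in(0,1)$. The \emph{detection boundary} $\rho(\mathcal Q)$ of a class $\mathcal Q$ is the infimum of the $\rho$ for which some test, possibly randomized, has maximal type I and maximal type II error probabilities over $\mathcal Q$ summing to at most $\gamma$. A maximum over an empty set is zero.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,L,\gamma$. Let $K\ge1$ be the largest integer strictly below $\beta+1/2$, and put
\begin{gather*}
d=2\alpha+1,\qquad \Lambda=\min(m,\log n),\qquad \kappa=\Lambda\,(m/\Lambda)^{\alpha/d},\\
r_k=(nm^k)^{-2k\alpha/(2kd-1)},\qquad r_*=\kappa^{-(2\beta+1)} .
\end{gather*}
Finally, let $S_{ii'}=\sgn(Y_i-Y_{i'})$ and
\[
\tau_n(t)=\frac1{n(n-1)}\sum_{i\ne i'}S_{ii'}\sgn\{X_i(t)-X_{i'}(t)\}.
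\]
This is Kendall's tau of the complete curves. It equals $2U_n(t)$ in the notation of \cite{JM}.

\subsection{The Test Statistic}\label{stat}

The construction has four steps.

\emph{Step 1: Poisson counts.} Keep the first $\min(n,\lfloor e^m\rfloor)$ subjects. For the rest of the construction let $n$ denote this number, so that $\log n\le m$. Draw independent Poisson variables $N_i$ with mean $\lambda=e^{-4}m$, and keep the first $N_i$ measurements of subject $i$. If some $N_i$ exceeds $m$, the estimate of $\tau$ is set to zero.

\emph{Step 2: kernels.} Put $a=m^{-\alpha/d}$ and $\Omega=\min(c_0\kappa,n)$, where $c_0$ is a small constant chosen in Proposition \ref{high}. We use the odd integer frequencies $1\le\omega\le\Omega$. A frequency is \emph{low} if $\omega\le1/a$ and \emph{high} otherwise. Set
\[
h=1/\lceil m^{1/d}\rceil\ \text{ for low }\omega,\qquad
h=1/\lceil(m/\log n)^{1/d}\rceil\ \text{ for high }\omega .
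\]
For $1/b$ an integer, let $P_b(t,x)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on equal intervals of length $b$. Put $b_j=h2^{-j}$, $D_0=P_h$ and $D_j=P_{b_j}-P_{b_{j-1}}$ for $j\ge1$. With $x_j=\int D_j(t,x)X(x)\,dx$ we have $X(t)=\sum_{j\ge0}x_j$. Hence
\begin{equation}\label{expand}
e^{\ii\omega X(t)}=\sum_{k\ge0}\frac{(\ii\omega)^k}{k!}\sum_{\bj\in\mathbb N^k}\mu_\bj,
\qquad \mu_\bj=e^{\ii\omega x_0}x_{j_1}\cdots x_{j_k}.
\end{equation}
Here $\mathbb N=\{1,2,\dots\}$, and $\mathbb N^0$ consists of the empty index. Write $|\bj|=\sum_rj_r$ and $j^*=\max_rj_r$.

\emph{Step 3: one subject.} For a complex function $f$ of a measurement $(T,G)$, let
\[
\cE(f)=\prod_{l\le N}\{1+f(T_l,G_l)/\lambda\}.
\]
With $f_j=G\,D_j(t,T)$, define
\[
H_\bj(\omega,t)=\partial_{z_1}\cdots\partial_{z_k}\,
\cE\Big(\ii\omega f_0+\sum_{r=1}^kz_rf_{j_r}\Big)\Big|_{z=0}.
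\]
Under Poisson sampling, $H_\bj$ has conditional mean $\mu_\bj$ given $Z$, whatever the error distribution.

Let $R=\lceil\frac37\log_2n\rceil$ and $\cJ_k=\{\bj\in\mathbb N^k:|\bj|\le R\}$. When $\omega$ is low and $1\le k\le K$, we also remove from $\cJ_k$ every index with
\begin{equation}\label{rule}
\nu_p(\bj):=n^{-1/2}\,2^{|\bj|/2}\,b_{j^*}^{1/2-1/p}>2^{-\alpha|\bj|}.
\end{equation}
We take $p=4$ for testing and $p=2$ for estimation. Rule \eqref{rule} discards a term when its noise exceeds the bound on its size. The estimate of \eqref{expand} is the finite sum
\[
\widehat e(\omega,t)=\sum_{k\ge0}\frac{(\ii\omega)^k}{k!}\sum_{\bj\in\cJ_k}H_\bj(\omega,t).
\]

\emph{Step 4: the U-statistic.} For $|u|<\pi$ we have $\sgn u=(4/\pi)\sum_{\omega\text{ odd}}\omega^{-1}\sin\omega u$. This suggests
\begin{equation}\label{est}
\widehat\tau_p(t)=\frac{4}{\pi n(n-1)}\sum_{i\ne i'}S_{ii'}
\sum_{\omega\le\Omega,\ \omega\text{ odd}}\frac1\omega
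\operatorname{Im}\big\{\widehat e_i(\omega,t)\,\overline{\widehat e_{i'}(\omega,t)}\big\}.
\end{equation}

To test \eqref{hyp}, apply Steps 1--4 separately to two disjoint groups, each containing half of the original sample, rounded down. The test statistic is the inner product $\widehat T=\langle\widehat\tau_4',\widehat\tau_4''\rangle$ of the two results.

\begin{remark}\label{normal}\rm
For standard normal errors we make one change. Let $b=1/\lceil r_1^{-1/\alpha}\rceil$, let $\mathrm{He}_v$ be the Hermite polynomial with $E\,\mathrm{He}_v(x+\varepsilon)=x^v$, and put $\widetilde f_v=\mathrm{He}_v(G)P_b(t,T)$. For low $\omega$ and each $2\le k\le K$ with $r_k>r_1$, replace $\sum_{\bj\in\cJ_k}H_\bj$ by
\[
\widetilde H_k=\sum_{v=0}^k\binom kv(-\partial_z)^{k-v}\partial_w\,
\cE\{(\ii\omega+z)f_0+w\widetilde f_v\}\Big|_{z=w=0}.
\]
\end{remark}

\subsection{The Detection Boundary}

\begin{theorem}\label{t1}
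\textup{(a)} For all $n\ge3$ and $m\ge1$,
\[
\rho(\cP)\asymp\rho(\cP_B)\asymp n^{-1/2}+\max_{1\le k\le K}r_k+r_* .
\]
\textup{(b)} If $m\ge\log n$, then $\rho(\cP_N)\asymp n^{-1/2}+r_1+r_*$.

Both statements remain true if $H_0$ is enlarged to $\|\tau\|=0$, or reduced to independence of $Y$ and the whole curve $X$.
\end{theorem}

If $n$ or $m$ is bounded, the boundary is of constant order. Otherwise it is attained by rejecting when $\widehat T$ exceeds a constant times the squared rate, with the change of Remark \ref{normal} in case (b).

\begin{remark}\rm
For each $m$ the proof gives two laws in $\cP_B$ that generate exactly the same distribution of the data. Under one of them $X$ and $Y$ are independent, and under the other $\|\tau\|\ge cm^{-2\beta-1}$. So with a bounded number of measurements per curve, no test is consistent against every law in $\cP$ with $\|\tau\|>0$. This includes tests that rank predicted curves.
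\end{remark}

\subsection{Estimation and Comparison with Complete Curves}

Let $\widehat\tau$ be $\widehat\tau_2$ clipped to $[-1,1]$.

\begin{theorem}\label{t2}
Let $\mathcal Q$ be $\cP$ or $\cP_B$, or let $\mathcal Q=\cP_N$ and $m\ge\log n$. Then
\[
\inf_{\check\tau}\sup_{\mathcal Q}\big(E\|\check\tau-\tau\|^2\big)^{1/2}
\asymp n^{-1/2}+(nm)^{-\alpha/d}+r_*,
\]
where the infimum is over all estimators, and $\widehat\tau$ attains this rate. Moreover,
\begin{equation}\label{oracle}
\sup_{\cP}\big(E\|\widehat\tau-\tau_n\|^2\big)^{1/2}\lesssim(nm)^{-\alpha/d}+r_*+n^{-0.51}.
\end{equation}
\end{theorem}

Suppose the right side of \eqref{oracle} is $o(n^{-1/2})$. Then for a fixed law of $Z$, the process $\sqrt n(\widehat\tau-\tau)$ has the same Gaussian limit in $L^2[0,1]$ as $\sqrt n(\tau_n-\tau)$. In particular, $n\|\widehat\tau\|^2$ has the same null limit as $n\|\tau_n\|^2$, the normalized statistic of \cite{JM} for complete curves.

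\subsection{Monotone Association}

The alternative of \cite{JM} is stated in terms of monotone association. We formalize this by quadrant dependence \citep{Le}. Let $\mathcal M$ be the set of laws such that, for each $t$,
\[
Q_t(x,y)=P\{X(t)\le x,\,Y\le y\}-P\{X(t)\le x\}P(Y\le y)
\]
is either nonnegative for all $(x,y)$ or nonpositive for all $(x,y)$. The sign may change with $t$.

\begin{theorem}\label{t3}
For $\mathcal Q\in\{\cP,\cP_B,\cP_N\}$ and all $n\ge3$, $m\ge1$,
\[
\rho(\mathcal Q\cap\mathcal M)\asymp n^{-1/2}+(nm)^{-2\alpha/(4\alpha+1)} .
\]
\end{theorem}

Monotone association is therefore detectable from one measurement per curve. The optimal test, given in the proof, correlates the ranks of $Y$ with the measurements themselves.

\section{PHASE TRANSITIONS}

The statements in this section follow from the theorems by comparing exponents. Let $m\asymp n^\vartheta$ with $\vartheta>0$. The rates $r_k$ and $r_{k+1}$ cross at
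\[
\vartheta_k=\frac1{2dk(k+1)-2k-1},
\]
where both are of order $m^{-2\alpha k(k+1)}$, and $r_{k+1}$ is the larger for $\vartheta<\vartheta_k$. Up to logarithms, $r_*$ is $m^{-\alpha(2\beta+1)/d}$. So for $k\ge2$, the term $r_k$ determines $\rho(\cP)$ on an interval of values of $\vartheta$ with positive length exactly when
\[
2\beta+1>2(2\alpha+1)k(k-1).
\]
For fixed $\alpha$, the number of phases therefore grows like $\sqrt\beta$. Table \ref{tab1} gives an example with five.

\begin{table}[ht]
\centering
\caption{The boundary $\rho(\cP)$ for $\alpha=1$, $\beta=53/2$ and $m\asymp n^\vartheta$.}\label{tab1}
\medskip
\begin{tabular}{|c|c|l|}\hline
Range of $\vartheta$ & Order of $\rho(\cP)$ & Hardest alternative\\\hline
$(0,\,1/48)$ & $m^{-18}(\log n)^{-36}$ & unresolved oscillation of the density\\
$[1/48,\,1/31]$ & $(nm^3)^{-6/17}$ & local third moments\\
$[1/31,\,1/9]$ & $(nm^2)^{-4/11}$ & local second moments\\
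$[1/9,\,1/4]$ & $(nm)^{-2/5}$ & local means\\
$[1/4,\,\infty)$ & $n^{-1/2}$ & a global shift\\\hline
\end{tabular}
\end{table}

The additional phases have a simple cause. With binary data, learning a $k$th moment on a short interval requires $k$ measurements of the same curve in that interval. With known normal errors one measurement suffices, which explains part (b) of Theorem \ref{t1}.

The theorems also say when a design is dense for Kendall's tau. Put
\[
m_*=n^{(2\alpha+1)/\{2\alpha(2\beta+1)\}}(\log n)^{-(\alpha+1)/\alpha},
\]
so that $r_*\lesssim n^{-1/2}$ if and only if $m\gtrsim m_*$. Table \ref{tab2} lists the thresholds, which are the same for $\cP$, $\cP_B$ and $\cP_N$.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for the rate $n^{-1/2}$.}\label{tab2}
\medskip
\begin{tabular}{|l|c|c|}\hline
Problem & Condition & Threshold for $\alpha=\beta=2$\\\hline
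Detection, monotone case & $m\gtrsim n^{1/(4\alpha)}$ & $n^{1/8}$\\
Detection & $m\gtrsim\max\{n^{1/(4\alpha)},m_*\}$ & $n^{1/4}(\log n)^{-3/2}$\\
Estimation & $m\gtrsim\max\{n^{1/(2\alpha)},m_*\}$ & $n^{1/4}$\\\hline
\end{tabular}
\end{table}

If $m/\max\{n^{1/(2\alpha)},m_*\}\to\infty$, then $\widehat\tau$ and $\tau_n$ are asymptotically equivalent by \eqref{oracle}. When $\beta\ge\alpha$, root-$n$ estimation of Kendall's tau needs the same order of measurements per curve as root-$n$ estimation of the mean.

\section{CONCLUSION}

We have found the detection boundary and the estimation rate for the functional Kendall's tau under discrete noisy sampling. Sparse data suffice to detect monotone association. Detecting or estimating a general tau curve requires the number of measurements per curve to grow, and the theorems say how fast.

The results have limits. The curves are assumed bounded, which excludes nondegenerate Gaussian processes, and the design is uniform with a common $m$. The procedures use $\alpha$, $\beta$ and $L$. Their constants were chosen for the proofs, and we have not studied their performance in finite samples. For normal errors with $m<\log n$, the rates of Theorems \ref{t1} and \ref{t2} are proved only as upper bounds. Adaptation to unknown smoothness and the ranges $\alpha<1$ and $\beta\le1/2$ are left open.

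\section*{Appendix}

We prove the upper bounds first, then the lower bounds, and then deduce the theorems.

\subsection*{Upper bounds}

Write $E_Z$ for expectation given $Z$, $\|\cdot\|_2$ for the $L^2(P)$ norm of a random variable, and $\Pn$ for the average over subjects. For a complex random function $W$ with covariance kernel $\Gamma$, put
\[
\|W\|_{(2)}=\|EW\|+\Big(\int\Gamma(t,t)\,dt\Big)^{1/2},\qquad
\|W\|_{(4)}=\|EW\|+\Big(\iint|\Gamma|^2\Big)^{1/4}.
\]
The second terms are the Schatten norms of orders 2 and 4 of the operator $f\mapsto\int(W-EW)f$ from $L^2[0,1]$ to $L^2(P)$. Hence both expressions satisfy the triangle inequality. They are unchanged by conjugation, so $\|\operatorname{Im}W\|_{(p)}\le\|W\|_{(p)}$. Also,
\begin{equation}\label{norms}
\|W\|_{(4)}\le\|W\|_{(2)}\le2\sup_t\|W(t)\|_2,\qquad E\|W\|^2\le\|W\|_{(2)}^2 .
\end{equation}

\begin{proposition}\label{totest}
Let $W',W''$ be independent copies of a real random function $W$ with $\|W-f\|_{(4)}\le B$, where $f$ is nonrandom. There is $C_1$, depending only on $\gamma$, such that the event $\langle W',W''\rangle>C_1B^2$ has probability at most $\gamma/4$ if $f=0$, and at least $1-\gamma/4$ if $\|f\|\ge(1+\sqrt{2C_1})B$.
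\end{proposition}

\pf The inner product has mean $\|EW\|^2$ and variance
\[
2\langle EW,\Gamma EW\rangle+\iint\Gamma^2\le2B^2\|EW\|^2+B^4 .
\]
In the first case $\|EW\|\le B$, and in the second $\|EW\|^2\ge2C_1B^2$. Chebyshev's inequality bounds the two error probabilities by $3/(C_1-1)^2$ and $4/C_1+1/C_1^2$. \epf

In Propositions \ref{high}--\ref{main} we work in the \emph{Poisson model}. This means that $\log n\le m$, that each subject has an infinite sequence of measurements obeying Assumption \ref{a3}, and that the first $N_i$ are used even if $N_i>m$. The Poisson generating function gives, for square integrable $f$ and $f'$,
\begin{equation}\label{pois}
\begin{split}
E_Z\cE(f)&=\exp(E_Zf),\\
E_Z\{\cE(f)\overline{\cE(f')}\}&=\exp\{E_Zf+\overline{E_Zf'}+\lambda^{-1}E_Z(f\overline{f'})\}.
\end{split}
\end{equation}
We extract Taylor coefficients by Cauchy's formula, which commutes with these expectations by Fubini's theorem. In particular $E_ZH_\bj=\mu_\bj$.

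The kernel $P_b$ reproduces polynomials of degree $\lfloor\alpha\rfloor$ and satisfies $|P_b(t,x)|\lesssim b^{-1}1\{|t-x|\le b\}$. Therefore $|P_bX(t)-X(t)|\lesssim b^\alpha$, and
\begin{equation}\label{kern}
|x_j|\lesssim b_j^\alpha\ \ (j\ge1),\qquad
\int|D_j(s,x)D_{j'}(t,x)|\,dx\lesssim\frac1{\max(b_j,b_{j'},|s-t|)} .
\end{equation}
The second bound also holds for kernels $P_b$, with $b$ in place of $b_j$. Note that $E(G^2\mid Z,T)\le2$. At low frequencies, $h^\alpha\asymp(mh)^{-1/2}\asymp a$.

For a random variable $\delta$ computed from one subject, define
\[
[\delta]=\operatorname{ess\,sup}\big\{|E_Z\delta|+(n^{-1}E_Z|\delta|^2)^{1/2}\big\}.
\]
If $|c(Z)|\le1$, then $\|\Pn(c\delta)\|_2\le2[\delta]$. By \eqref{expand}, the error of Step 3 is
\[
\widehat e(\omega,t)-e^{\ii\omega X(t)}=\sum_{k\ge0}\frac{(\ii\omega)^k}{k!}\,\delta_k,
\qquad\delta_k=\sum_{\bj\in\cJ_k}H_\bj-\sum_{\bj\in\mathbb N^k}\mu_\bj .
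\]
Let $\delta_+$ be the part of this series with $k\ge k_0$, where $k_0=K+1$ for low $\omega$ and $k_0=0$ for high $\omega$. For low $\omega$, \eqref{pois} and \eqref{kern} give
\begin{equation}\label{zero}
E_Z\delta_0=0,\qquad E_Z|\delta_0|^2=\exp(\omega^2E_Zf_0^2/\lambda)-1\lesssim(\omega a)^2 .
\end{equation}

\begin{proposition}\label{high}
If $c_0$ is small enough, then $[\delta_+]\lesssim n^{-0.26}\min(1,\omega a)^{K+1}$ for all $t$ and all $\omega\le\Omega$.
\end{proposition}

\pf Consider
\begin{align*}
F(y,z)&=\cE\Big(\ii\omega f_0+\ii\omega y\sum_{j=1}^Rz^jf_j\Big),\\
F^\circ(y,z)&=\exp\Big(\ii\omega x_0+\ii\omega y\sum_{j\ge1}z^jx_j\Big).
\end{align*}
The first is a polynomial, and the second is analytic for $|z|<2$ because $\alpha\ge1$. Let $F_{k,s}$ and $F^\circ_{k,s}$ be the coefficients of $y^kz^s$. Then $F^\circ_{k,s}=\{(\ii\omega)^k/k!\}\sum_{|\bj|=s}\mu_\bj$. For $s\le R$, $F_{k,s}$ is the same sum with $H_\bj$ in place of $\mu_\bj$. Thus
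\begin{equation}\label{plus}
\delta_+=\sum_{k\ge k_0}\Big(\sum_{s\le R}F_{k,s}-\sum_{s\ge0}F^\circ_{k,s}\Big),\qquad
E_Z\delta_+=-\sum_{k\ge k_0}\sum_{s>R}F^\circ_{k,s}.
\end{equation}

Put $y_0=2\max\{1,1/(\omega a)\}$ and $\Theta=\omega y_0h^\alpha+(\omega y_0)^2/(mh)$, and let $|y|=y_0$. On $|z|=2^{0.9}$, \eqref{kern} gives $|F^\circ|\le e^{C\Theta}$. On $|z|=2^{-0.52}$, the bound $E_Zf_j^2\lesssim2^j/h$, Minkowski's inequality and \eqref{pois} give $(E_Z|F|^2)^{1/2}\le e^{C\Theta}$. By Cauchy's formula,
\[
|F^\circ_{k,s}|\le e^{C\Theta}y_0^{-k}2^{-0.9s},\qquad
(E_Z|F_{k,s}|^2)^{1/2}\le e^{C\Theta}y_0^{-k}2^{0.52s}.
\]
Summing in \eqref{plus}, with $y_0\ge2$ and $2^R\asymp n^{3/7}$, we get
\[
[\delta_+]\lesssim e^{C\Theta}y_0^{-k_0}\big(2^{-0.9R}+n^{-1/2}2^{0.52R}\big)
\lesssim e^{C\Theta}y_0^{-k_0}n^{-0.27}.
\]

For low $\omega$ we have $\Theta\lesssim1$ and $y_0^{-k_0}\le(\omega a)^{K+1}$. For high $\omega$ we have $y_0=2$. In that case $\omega\le c_0\kappa$ gives $\omega h^\alpha\le c_0\log n$ and $\omega^2/(mh)\le2c_0^2\log n$. The constant $C$ does not depend on $c_0$, so we can choose $c_0$ with $e^{C\Theta}\le n^{0.01}$. \epf

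\begin{proposition}\label{low}
Let $1\le k\le K$. Then $[\omega^k\delta_k]\lesssim n^{-0.26}$ for low $\omega$. Further, let $W(t)=\sum_{\omega\ \mathrm{low}}c_\omega(t,Z)\delta_k(\omega,t)$, where $\sum_\omega|c_\omega(t,Z)|\le1$. Then
\[
\|\Pn W\|_{(p)}\lesssim
\begin{cases}(nm)^{-\alpha/d}+r_*,&p=2,\\ n^{-1/2}+r_1+r_k,&p=4.\end{cases}
\]
\end{proposition}

\pf \emph{Covariances.} We claim that, for low $\omega,\omega'$ and $\bj\in\mathbb N^k$,
\begin{equation}\label{cov}
\big|\operatorname{cov}_Z\{H_\bj(\omega,s),H_\bj(\omega',t)\}\big|
\lesssim a^{2k}\Big\{1+2^{|\bj|}\min\Big(1,\frac{b_{j^*}}{|s-t|}\Big)\Big\}.
\end{equation}
Put $u_0=h$ and $u_r=\max\{b_{j_r},\min(h,|s-t|)\}\le h$ for $1\le r\le k$. Apply \eqref{pois} to the two products that define $H_\bj(\omega,s)$ and $H_\bj(\omega',t)$, on the circles $|z_r|=|z_r'|=(mu_r)^{1/2}$.

The real parts of the linear terms in the exponent are $O\{(mh)^{1/2}h^\alpha\}=O(1)$. Since $\omega,\omega'\lesssim(mu_0)^{1/2}$, \eqref{kern} bounds the bilinear term by a constant times
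\[
\sum_{r,r'=0}^k\frac{(u_ru_{r'})^{1/2}}{\max(u_r,u_{r'})}\le(k+1)^2 .
\]
Cauchy's formula now gives
\[
\big|E_Z\{H_\bj(\omega,s)\overline{H_\bj(\omega',t)}\}\big|
\lesssim\prod_{r=1}^k\frac1{mu_r}\asymp a^{2k}\prod_{r=1}^k\frac h{u_r}.
\]
If $|s-t|\ge h$, the last product is one. Otherwise $h/u_r=2^{j_r}\min(1,b_{j_r}/|s-t|)$. Since $|\mu_\bj|\lesssim a^k2^{-\alpha|\bj|}$, this proves \eqref{cov}.

\emph{The pointwise bound.} Write
\begin{equation}\label{split}
\delta_k=\sum_{\bj\in\cJ_k}(H_\bj-\mu_\bj)-\sum_{\bj\notin\cJ_k}\mu_\bj .
\end{equation}
An index outside $\cJ_k$ has $|\bj|>R$ or, by \eqref{rule}, $2^{d|\bj|}>n$. In both cases $2^{-\alpha|\bj|}\le n^{-1/3}$, so the second sum is $O(a^kn^{-0.3})$. By \eqref{cov}, the first sum has conditional standard deviation $O(a^kR^k2^{R/2})$. As $\omega a\le1$, we obtain $[\omega^k\delta_k]\lesssim n^{-0.3}+R^kn^{-2/7}\lesssim n^{-0.26}$.

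\emph{The bound on $\Pn W$.} The square of $\min(1,b/|s-t|)$ has integral $O(b)$ over $[0,1]^2$. So by \eqref{cov}, an index in $\cJ_k$ contributes $O[a^k\{\nu_p(\bj)+n^{-1/2}\}]$ to $\|\Pn W\|_{(p)}$ through \eqref{split}. Any other index contributes $O(a^k2^{-\alpha|\bj|})$. By \eqref{rule},
\begin{equation}\label{sum}
\|\Pn W\|_{(p)}\lesssim a^k\Sigma_p+aR^k\big(n^{-1/2}+n^{-3\alpha/7}\big),
\end{equation}
where $\Sigma_p=\sum_{\bj\in\mathbb N^k}\min\{2^{-\alpha|\bj|},\nu_p(\bj)\}$. For $\alpha\ge1$ we have $(4\alpha+1)/(4d)<\min(1/2,3\alpha/7)$. The last term of \eqref{sum} is therefore at most a constant times
\[
a\,n^{-(4\alpha+1)/(4d)}=r_1^{1-1/(2d)}\big(n^{-1/2}\big)^{1/(2d)}
\le\min\{(nm)^{-\alpha/d},\ r_1+n^{-1/2}\}.
\]

Let $p=2$. At most $s^{k-1}$ indices have $|\bj|=s$, so
\[
a^k\Sigma_2\lesssim(a\log n)^{k-1}(nm)^{-\alpha/d}.
\]
This is the required bound if $a\log n\le1$. Otherwise $m\le(\log n)^3$, and the right side is $O(r_*)$ because $r_*\ge m^{-2\beta-1}$.

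Let $p=4$. Group the indices by $s=|\bj|$ and $v=kj^*-|\bj|\ge0$. These two numbers determine $j^*$, and $0\le j^*-j_r\le v$, so a group has at most $(v+1)^k$ members. Within a group,
\[
\nu_4(\bj)=B_v\,2^{s\{1/2-1/(4k)\}},\qquad B_v=n^{-1/2}h^{1/4}2^{-v/(4k)} .
\]
For fixed $v$, the sum over $s$ of $\min(2^{-\alpha s},\nu_4)$ consists of two geometric series. It is bounded by a constant times their value at the crossing point, which is $B_v^{4k\alpha/(2kd-1)}$. The sum over $v$ then converges, and
\[
a^k\Sigma_4\lesssim a^k\big(n^{-1/2}h^{1/4}\big)^{4k\alpha/(2kd-1)}\asymp r_k .
\]
This completes the proof. \epf

\begin{proposition}\label{gauss}
Suppose the errors are standard normal, $2\le k\le K$ and $r_k>r_1$. Redefine $\delta_k=\widetilde H_k-e^{\ii\omega x_0}\{X(t)-x_0\}^k$ for low $\omega$. With $W$ as in Proposition \ref{low}, we have $[\omega^k\delta_k]\lesssim r_1^{7/12}$ and $\|\Pn W\|_{(4)}\lesssim r_1$.
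\end{proposition}

\pf The inequality $r_k>r_1$ is equivalent to $nm>m^{k(4\alpha+1)}$. It implies $n^{-1/2}\le r_1<a^{2kd}$. Hence $\omega^k\le a^{-k}\le r_1^{-1/6}$.

The powers $X^v$, $v\le k$, have bounded H\"older norm, so $E_Z\widetilde f_v=X(t)^v+O(b^\alpha)$. By \eqref{pois} and the binomial theorem, $|E_Z\delta_k|\lesssim b^\alpha\asymp r_1$.

Next apply \eqref{pois} at times $s$ and $t$, on the circles
\[
|z|=|z'|=1,\qquad |w|^{-2}=|w'|^{-2}=1+\frac1{m\max(b,|s-t|)} .
\]
The exponent is bounded, by \eqref{kern} and because $E\{\mathrm{He}_v(G)^2\mid Z,T\}\lesssim1$. Cauchy's formula bounds the conditional covariance of $\widetilde H_k(\omega,s)$ and $\widetilde H_k(\omega',t)$ by $C|w|^{-2}$. Since $nm\,b^{2\alpha+1/2}\asymp1$, it follows that
\begin{align*}
\|\Pn W\|_{(4)}&\lesssim r_1+n^{-1/2}+(nm)^{-1/2}b^{-1/4}\lesssim r_1,\\
[\delta_k]&\lesssim r_1+n^{-1/2}+(nmb)^{-1/2}\lesssim r_1^{1-1/(4\alpha)}\le r_1^{3/4}.
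\end{align*}
Multiplying the second bound by $\omega^k$ gives $r_1^{7/12}$. \epf

\begin{proposition}\label{main}
In the Poisson model,
\begin{align*}
\|\widehat\tau_2-\tau_n\|_{(2)}&\lesssim(nm)^{-\alpha/d}+r_*+n^{-0.51},\\
\|\widehat\tau_4-\tau_n\|_{(4)}&\lesssim n^{-1/2}+\max_{k\le K}r_k+r_* .
\end{align*}
For standard normal errors and the statistic of Remark \ref{normal}, the maximum can be replaced by $r_1$. Also $\|\tau_n-\tau\|_{(p)}\lesssim n^{-1/2}$ for $p=2,4$.
\end{proposition}

\pf For a function $\Phi$ of two subjects, let $\mathbb U\Phi$ be its average over ordered pairs of distinct subjects. Let $E_1$ and $E_2$ denote conditioning on all variables of the first and of the second subject. The decomposition of \cite{Ho} gives
\begin{equation}\label{hoef}
\|\mathbb U\Phi\|_2\le|E\Phi|+n^{-1/2}\big(\|E_1\Phi\|_2+\|E_2\Phi\|_2\big)+2n^{-1}\|\Phi\|_2 .
\end{equation}
With \eqref{norms}, this proves the last assertion.

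Fix $t$. Put $e_i=e^{\ii\omega X_i(t)}$ and $\eta_i=\widehat e_i-e_i$, and let $\epsilon=\sup_{\omega,t}[\eta_1]$. By \eqref{zero} and Propositions \ref{high} and \ref{low}, $\epsilon\lesssim n^{-0.26}$. For the statistic of Remark \ref{normal}, $\epsilon\lesssim n^{-0.26}+r_1^{7/12}$. Define
\[
\psi_\omega(t,Y_1)=E_1(S_{12}\overline{e_2}),\qquad \phi_\omega=E\big|E(e_1\mid Y_1)\big| .
\]
Then $|\psi_\omega|\le\phi_\omega$ and $\sum_\omega\omega^{2\beta}\phi_\omega^2\le L^2$.

Let $s_\Omega$ be the Fourier series of $\sgn$ truncated at $\Omega$. Since $S_{21}=-S_{12}$, expanding \eqref{est} gives
\begin{equation}\label{dec}
\widehat\tau_p-\tau_n=\mathbb U\Phi_1
+\frac4\pi\operatorname{Im}\sum_\omega\frac{\mathbb U(\Phi_{2,\omega}+2\Phi_{3,\omega})}{\omega}
+\frac8\pi\operatorname{Im}\Pn\sum_\omega\frac{\psi_\omega\eta}\omega .
\end{equation}
The sums run over odd $\omega\le\Omega$, and
\begin{gather*}
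\Phi_1=S_{12}\,(s_\Omega-\sgn)\{X_1(t)-X_2(t)\},\\
\Phi_{2,\omega}=S_{12}\,\eta_1\overline{\eta_2},\qquad
\Phi_{3,\omega}=\eta_1\{S_{12}\overline{e_2}-\psi_\omega(t,Y_1)\}.
\end{gather*}

\emph{First term.} The partial sums $s_\Omega$ are uniformly bounded and converge to $\sgn$ on $[-2,2]$. We may therefore integrate the series term by term, which gives
\begin{align*}
|E\Phi_1|&\lesssim\sum_{\omega>\Omega}\phi_\omega^2/\omega\lesssim\Omega^{-2\beta-1},\\
|E_1\Phi_1|+|E_2\Phi_1|&\lesssim\sum_{\omega>\Omega}\phi_\omega/\omega\lesssim\Omega^{-\beta-1/2}.
\end{align*}
By \eqref{hoef}, $\|\mathbb U\Phi_1\|_2\lesssim\Omega^{-2\beta-1}+n^{-1}\lesssim r_*+n^{-1}$.

\emph{Second term.} Condition on $Z_1$ and $Z_2$. The kernel $\Phi_{2,\omega}$ has mean at most $\epsilon^2$ in modulus, projections of norm at most $n^{1/2}\epsilon^2$, and norm at most $n\epsilon^2$. Also $E_1\Phi_{3,\omega}=0$, $|E_2\Phi_{3,\omega}|\le2\epsilon$ and $\|\Phi_{3,\omega}\|_2\le2n^{1/2}\epsilon$. Since $\Omega\le n$, the second term of \eqref{dec} has $L^2(P)$ norm at most
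\[
C(\epsilon^2+\epsilon n^{-1/2})\log n\lesssim n^{-0.51}.
\]
For the statistic of Remark \ref{normal} the bound is $O(n^{-0.51}+r_1)$, because $r_1\le n^{-2/5}$.

\emph{Third term.} Split $\eta$ into $\delta_+$ and, at low frequencies, the orders $0,\dots,K$. We have $K+1\ge\beta+1/2$ and $a\kappa\le\log n$. By Proposition \ref{high} and the Cauchy--Schwarz inequality, the part coming from $\delta_+$ has $L^2(P)$ norm at most
\[
Cn^{-0.26}a^{\beta+1/2}\sum_{\omega\le n}\omega^{\beta-1/2}\phi_\omega
\lesssim n^{-0.26}\,r_*^{1/2}(\log n)^{\beta+1}\lesssim r_*+n^{-0.51}.
\]
By \eqref{zero}, order zero contributes at most $Can^{-1/2}\sum_\omega\phi_\omega\lesssim an^{-1/2}$. This is no larger than either $n^{-1/2}$ or $(nm)^{-\alpha/d}$.

All the bounds so far are uniform in $t$, so by \eqref{norms} they hold for $\|\cdot\|_{(p)}$. It remains to treat the orders $1\le k\le K$. There the weights $c_\omega=\ii^k\omega^{k-1}\psi_\omega/k!$ satisfy
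\[
\sum_\omega|c_\omega|\le L\Big(\sum_\omega\omega^{2k-2-2\beta}\Big)^{1/2}\lesssim1,
\]
because $k<\beta+1/2$. Propositions \ref{low} and \ref{gauss} therefore apply and give the stated bounds. \epf

\subsection*{Lower bounds}

We return to exactly $m$ measurements per curve, which are either binary or have standard normal errors. One construction gives all the lower bounds.

Fix a $C^\infty$ density $g$ supported in $[-1/4,1/4]$. Fix a $C^\infty$ function $0\le\chi\le1$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $J,M\ge1$ be integers and $\ell=c_1J^{-\alpha}$, where $c_1\le1/8$ is a small constant. Let $u,w$ be real functions bounded by $1/2$ in absolute value. Let $q$ be a real function on $[-1,1]$ with $|q|\le1$ that is orthogonal to all polynomials of degree less than $M$.

For $\theta\in\{-1,0,1\}^J$ define a law $P_\theta$ as follows. Let $Y$ be uniform on $[-1,1]$, put $S=\sgn Y$, and let $A$ have density $g$ independently of $Y$. Given $(A,Y)$, let $\xi_1,\dots,\xi_J$ be independent with densities
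\[
\tfrac12\big[1+\{u(A)+\theta_jS\,w(A)\}\,q(\xi)\big],\qquad|\xi|\le1 .
\]
Set
\[
X(t)=A+\ell\sum_{j=1}^J\xi_j\,\chi(Jt-j+1).
\]
Then $|X|\le1/2$, and the H\"older norm of $X$ is bounded uniformly in $J$. Writing hats for Fourier transforms,
\[
|E(e^{\ii\omega X(t)}\mid Y)|\le|\widehat g(\omega)|+|\widehat{gu}(\omega)|+|\widehat{gw}(\omega)| .
\]
So Assumption \ref{a2} holds for large $L_0$ provided $gu$ and $gw$ have bounded Sobolev norms of order $\beta$. This will be true for every choice below. Under $P_0$, the variable $Y$ is independent of the curve and of its measurements.

We next compute $\tau$. For an independent copy $(Y',S')$, the variable $\sgn(Y-Y')$ is orthogonal to $1$ and to $SS'$. Its products with $S$ and $S'$ have means $1/2$ and $-1/2$. Multiplying out the two conditional densities, we find $\tau(t)=\theta_j\Delta$ on the middle half of the $j$th interval $[(j-1)/J,j/J]$, where
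\begin{equation}\label{Delta}
\Delta=\frac14\iint q(\xi)\big[\Psi_1\{\ell(\xi-\xi')\}+q(\xi')\Psi_u\{\ell(\xi-\xi')\}\big]\,d\xi\,d\xi' .
\end{equation}
Here $\Psi_u(y)=E\{w(A)u(A')\sgn(A-A'+y)\}$ for an independent copy $A'$ of $A$, and $\Psi_1$ is the same expression with $u$ replaced by $1$.

\begin{proposition}\label{info}
Let $\sigma=m\ell^2/J$. For either type of measurement there is a number $\bar v\ge0$ with the following properties.
\begin{enumerate}
\item[\textup{(i)}] $\bar v\le2\sup w^2$ and $\bar v\le2^{-M}e^{16\sigma}$.
\item[\textup{(ii)}] If the data are binary or $M=1$, then $\bar v\le(4\sigma)^Me^{8\sigma}$. If the data are binary and $M>m$, then $\bar v=0$.
\item[\textup{(iii)}] If $J^{1/2}n\bar v\le(1-\gamma)/5$, then the detection boundary of any class containing these laws is at least $|\Delta|/2$.
\item[\textup{(iv)}] If $n\bar v\le1/5$, then every estimator $\check\tau$ has $\max_\theta E_\theta\|\check\tau-\tau\|^2\ge\Delta^2/8$.
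\end{enumerate}
\end{proposition}

\pf Reveal the $A_i$, which can only make the problem easier. Condition on all $A_i$, $Y_i$ and $T_{il}$, whose joint law does not depend on $\theta$. The measurements of subject $i$ in interval $j$ form a block, and the blocks are conditionally independent. The size $N$ of a block is binomial with parameters $m$ and $1/J$.

For one block, let $\cL_\xi$ be the likelihood ratio of height $\xi$ to height $0$, and let $E^\circ$ denote expectation at height $0$. Put $\bar\cL=\frac12\int\cL_\xi\,d\xi$ and $\cL_q=\frac12\int q(\xi)\cL_\xi\,d\xi$, so that $|\cL_q|\le\bar\cL$. The likelihood ratio of the block under $\theta_j$ to that under $\theta_j=0$ is $1+\theta_jV$, where
\[
V=\frac{S\,w(A)\,\cL_q}{\bar\cL+u(A)\cL_q}.
\]
Under $\theta_j=0$, the variable $V$ has conditional mean zero. Its conditional variance $v_{ij}$ satisfies
\begin{equation}\label{vij}
v_{ij}\le2w(A)^2E^\circ(\cL_q^2/\bar\cL)\le2w(A)^2 .
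\end{equation}
Define $\bar v=Ev_{ij}$, which does not depend on $i$ or $j$.

\emph{Proof of (i) and (ii).} Let $\chi_l$ be the values of the bump at the times in the block. For normal errors, put $s=\ell^2\sum_l\chi_l^2\le\ell^2N$. Then $E^\circ\cL_\xi\cL_{\xi'}=e^{s\xi\xi'}$ and $\cL_\xi\cL_{-\xi}=e^{-s\xi^2}$. For binary data,
\[
\cL_\xi=\prod_l\Big(1+\frac{\xi\ell\chi_lG_l}{1+AG_l}\Big),\qquad
E^\circ\cL_\xi\cL_{\xi'}=\prod_l\Big(1+\frac{\xi\xi'\ell^2\chi_l^2}{1-A^2}\Big),
\]
and $\cL_\xi\cL_{-\xi}\ge(1-16\ell^2/9)^N$. In both cases $(\cL_\xi+\cL_{-\xi})/2\ge e^{-2\ell^2N}$, and so $\bar\cL\ge e^{-2\ell^2N}$.

Write $E^\circ\cL_\xi\cL_{\xi'}=\sum_r\zeta_r(\xi\xi')^r$. Then $0\le\zeta_r\le B_r(N)(2\ell^2)^r$, where $B_r(N)=\binom Nr$ for binary data and $B_r(N)=N^r/r!$ for normal errors. By the orthogonality of $q$,
\[
E^\circ\cL_q^2\le\sum_{r\ge M}\zeta_r\le B_M(N)(2\ell^2)^Me^{2\ell^2N}.
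\]
With \eqref{vij}, this gives
\[
v_{ij}\le B_M(N)(2\ell^2)^Me^{4\ell^2N}\le2^{-M}e^{8\ell^2N}.
\]
Part (i) follows from \eqref{vij} and $Ee^{8\ell^2N}\le e^{16\sigma}$. Part (ii) follows from the identity
\[
E\Big\{\binom NMy^N\Big\}=\binom mM\Big(\frac yJ\Big)^M\Big(1+\frac{y-1}J\Big)^{m-M},
\]
applied with $y=e^{4\ell^2}\le1+8\ell^2\le2$.

\emph{Proof of (iii).} Mix the $P_\theta$ uniformly over $\theta\in\{-1,1\}^J$. Each of these laws has $\|\tau\|\ge|\Delta|/\sqrt2$. The conditional chi-square divergence of the mixture from $P_0$ is $\prod_j(1+k_j)-1$, where
\[
k_j=\tfrac12\Big\{\prod_i(1+v_{ij})+\prod_i(1-v_{ij})\Big\}-1\ge0 .
\]
The squared conditional total variation distance is therefore at most
\[
\min\Big\{1,\ \tfrac14\big(e^{\sum_jk_j}-1\big)\Big\}\le\sum_jk_j .
\]
The $v_{ij}$ are independent across $i$, so $Ek_j\le\cosh(n\bar v)-1\le(n\bar v)^2$. Hence the unconditional distance is at most $J^{1/2}n\bar v<1-\gamma$. The two error probabilities of any test then sum to more than $\gamma$.

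\emph{Proof of (iv).} Take two sign vectors that differ only in coordinate $j$. Each of the two laws has chi-square divergence $(1+\bar v)^n-1$ from the law in which that coordinate is zero. Their total variation distance is thus at most $(e^{1/5}-1)^{1/2}<1/2$.

We now use Assouad's argument. Estimate $\theta_j$ by the sign of the integral of $\Delta\check\tau$ over the middle half of interval $j$, breaking ties arbitrarily. Under the uniform prior this is wrong with probability at least $1/4$. Each error adds at least $\Delta^2/(2J)$ to the squared loss, and summing over $j$ gives $\Delta^2/8$. \epf

\begin{proposition}\label{lower}
For both $\cP_B$ and $\cP_N$, the detection boundary is $\gtrsim n^{-1/2}+r_1$, even within $\mathcal M$, and the minimax root mean squared error is $\gtrsim n^{-1/2}+(nm)^{-\alpha/d}$. For $\cP_B$, the detection boundary is $\gtrsim r_k$ for every $k\le K$. Both quantities are $\gtrsim r_*$ for $\cP_B$, and also for $\cP_N$ when $m\ge\log n$.
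\end{proposition}

\pf \emph{Moments of order $k$.} Let $1\le k\le K$. Take $M=k$, let $q$ be the Legendre polynomial of degree $k$, and put $u=0$ and $w=g^{(k-1)}/(2\sup|g^{(k-1)}|)$. The function $\Psi_1$ is smooth, and
\[
\Psi_1^{(k)}(0)=2\int g\,w\,g^{(k-1)}>0 .
\]
The inequality is strict because $g$ cannot be a polynomial on a component of $\{g>0\}$, at whose endpoints it vanishes to infinite order. Expand $\Psi_1$ in \eqref{Delta} by Taylor's formula. The terms of degree less than $k$ vanish, and
\[
\Delta=\frac{\Psi_1^{(k)}(0)}{2\,k!}\,\ell^k\int q(\xi)\xi^k\,d\xi+O(\ell^{k+1}).
\]
The integral is positive, so $\Delta\asymp J^{-k\alpha}$ when $c_1$ is small.

Take $J=\lceil C_2(nm^k)^{2/(2kd-1)}\rceil$ with $C_2\ge1$. Then $\sigma\le mJ^{-d}\le1$. For binary data, or for normal errors when $k=1$, Proposition \ref{info}(ii) gives
\[
J^{1/2}n\bar v\lesssim nm^kJ^{1/2-kd}\le C_2^{1/2-kd}.
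\]
For large $C_2$, part (iii) yields the lower bound $J^{-k\alpha}\asymp r_k$. With $k=1$ and $J=\lceil C_2(nm)^{1/d}\rceil$, part (iv) yields the estimation bound $(nm)^{-\alpha/d}$ in the same way.

\emph{The parametric term.} Take $k=J=1$ and multiply $w$ by $cn^{-1/2}$. Since $\Delta$ is linear in $w$, we have $\Delta\asymp n^{-1/2}$. By part (i), $n\bar v\le c^2/2$, so parts (iii) and (iv) apply for small $c$.

In all the constructions with $k=1$ we have $q(\xi)=\xi$ and $w\ge0$. Given $A$, the law of $\xi_j$ is then stochastically increasing in $\theta_jS$. Since $A$ is independent of $Y$, each $X(t)$ is stochastically monotone in $Y$. These laws therefore belong to $\mathcal M$.

\emph{The resolution limit.} The function $\cos(2\pi M\xi)$ has $2M$ periods in $[-1,1]$. A polynomial of degree less than $M$ does not change sign on at least $M$ of them. On each such period its $L^1$ distance from the cosine is at least $1/(\pi M)$. By the Hahn--Banach theorem there is thus an admissible $q$ with
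\[
\int q(\xi)\cos(2\pi M\xi)\,d\xi\ge1/\pi .
\]
Put $\nu=2\pi M/\ell$ and
\[
u(x)=\tfrac12\nu^{-\beta}\cos\nu x,\qquad w(x)=\tfrac12\nu^{-\beta}\sin\nu x .
\]
Since $\widehat g$ decays faster than any power, $gu$ and $gw$ have Sobolev norms of order $\beta$ that are bounded uniformly in $\nu\ge1$.

Repeated integration by parts gives $\sup|\Psi_1|\lesssim\nu^{-2\beta-2}$. Two integrations by parts give
\[
\int\sgn(z-x)\,g(x)\cos\nu x\,dx=2\nu^{-1}g(z)\sin\nu z+O(\nu^{-2}),
\]
uniformly in $z$. Using $2\sin\nu x\,\sin\nu(x+y)=\cos\nu y-\cos\nu(2x+y)$, we obtain
\[
\Psi_u(y)=\tfrac14\nu^{-2\beta-1}\Big\{\cos(\nu y)\int g^2+O(|y|+\nu^{-1})\Big\}.
\]
Since $\nu^{-1}\le\ell\le c_1$, substitution in \eqref{Delta} shows that, for small $c_1$,
\[
\Delta=\frac{\nu^{-2\beta-1}}{16}
\Big\{\Big|\int q(\xi)e^{2\pi\ii M\xi}\,d\xi\Big|^2\int g^2+O(c_1)\Big\}\gtrsim\nu^{-2\beta-1}.
\]

It remains to choose $J$ and $M$ so that $\nu\asymp\kappa$ and Proposition \ref{info} applies.
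\begin{itemize}
\item If $m<\log n$ and the data are binary, take $J=1$ and $M=m+1$. Then $\nu\asymp m=\kappa$ and $\bar v=0$.
\item If $\log n\le m\le n^2$, take $J=\lceil(m/\log n)^{1/d}\rceil\le n$ and $M=\lceil C_3\log n\rceil$. Then $\nu\asymp\kappa$ and $\sigma\le\log n$. By part (i), $J^{1/2}n\bar v\le n^{18}2^{-M}$, which is at most $(1-\gamma)/5$ for large $C_3$.
\item If $m>n^2$, then $r_*\le n^{-1/2}$, and the parametric bound suffices.
\end{itemize}
Parts (iii) and (iv) of Proposition \ref{info} now give the lower bound $r_*$. \epf

\subsection*{Proofs of the theorems}

\noindent\textbf{Proof of Theorems \ref{t1} and \ref{t2}.} The lower bounds are in Proposition \ref{lower}. They use only a null law under which $X$ and $Y$ are independent.

For the upper bounds we may assume that $n$ and $m$ exceed any given constant. Otherwise all the stated bounds are of constant order, while $\tau$, $\tau_n$ and $\widehat\tau$ are bounded by one.

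Suppose Step 1 reduces the sample size to $n'=\lfloor e^m\rfloor<n$. Then $r_*\asymp m^{-2\beta-1}$ for both sample sizes. All other terms of the rates for $n'$ are exponentially small in $m$, and so is $E\|\tau_{n'}-\tau_n\|^2$. It therefore suffices to treat $\log n\le m$.

In that case Markov's inequality gives
\[
P(N_i>m)\le e^{-4m}\exp\{\lambda(e^4-1)\}\le e^{-3m}.
\]
So the estimate agrees with its version in the Poisson model outside an event of probability at most $e^{-2m}$. This changes the root mean squared error of the clipped estimate by $O(e^{-m})=O(r_*)$. It changes each error probability of the test by at most $2e^{-2m}\le\gamma/4$.

Clipping does not increase the distance to $\tau$ or to $\tau_n$. Hence the upper bounds of Theorem \ref{t2} follow from Proposition \ref{main} and \eqref{norms}. Those of Theorem \ref{t1} follow from Propositions \ref{main} and \ref{totest} with $f=\tau$, since halving $n$ changes the rates only by constant factors. This argument uses the null hypothesis only through $\|\tau\|=0$. \epf

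\noindent\textbf{Proof of Theorem \ref{t3}.} The lower bound is in Proposition \ref{lower}. For the upper bound, let $F_t$ and $F_Y$ be the distribution functions of $X(t)$ and $Y$, and put
\[
f(t)=E\{S_{12}X_1(t)\}=2\operatorname{cov}\{X(t),F_Y(Y)\}=2\iint Q_t(x,y)\,dx\,dF_Y(y).
\]
The last equality is Hoeffding's covariance identity \citep{Le}. Under $H_0$ we have $f=0$.

The margins are continuous, so $\tau(t)=4P\{X_2(t)\le X_1(t),Y_2\le Y_1\}-1$. The same covariance identity gives $E[F_t\{X(t)\}F_Y(Y)]=\frac14+\iint Q_t\,dF_t\,dF_Y$. Together these yield
\[
\tau(t)=4E\,Q_t\{X(t),Y\}+4\iint Q_t\,dF_t\,dF_Y .
\]
The conditional and marginal densities of $X(t)$ are bounded by a constant. Since $Q_t$ has one sign on $\mathcal M$,
\[
|\tau(t)|\lesssim\iint|Q_t(x,y)|\,dx\,dF_Y(y)=\tfrac12|f(t)| .
\]
It is therefore enough to detect $f$.

Let $b=1/\lceil r_1^{-1/\alpha}\rceil$ and
\[
\widehat f(t)=\frac1{n(n-1)}\sum_{i\ne i'}S_{ii'}\,\frac1m\sum_{l=1}^mG_{il}P_b(t,T_{il}).
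\]
Its mean is $P_bf=f+O(b^\alpha)$. Given $Z_1,\dots,Z_n$, its conditional mean is a U-statistic with bounded kernel. By \eqref{kern}, its conditional covariance is $O[\{nm\max(b,|s-t|)\}^{-1}]$. Hence
\[
\|\widehat f-f\|_{(4)}\lesssim b^\alpha+n^{-1/2}+(nm)^{-1/2}b^{-1/4}\lesssim n^{-1/2}+r_1 .
\]
The case of bounded $n$ is trivial. Otherwise, compute $\widehat f$ on two halves of the sample and apply Proposition \ref{totest}. \epf

\end{document}
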